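\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\title{Data-Based Criteria for Relative Degree and Zero Dynamics:\\
Short Proofs and a Correction}
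\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schaa and Berger gave criteria for noise-free input--output data of a
discrete-time linear system to be informative for the relative degree and for
the stability of the zero dynamics. We give short proofs that work directly with
the difference equations satisfied by the data. The criterion for the relative
degree of a single-input single-output system with known lag is proved as stated.
The criterion for the zero dynamics of a square system with known lag, McMillan
degree and vector relative degree sum is proved under a hypothesis that the
original proof uses tacitly: the most powerful unfalsified model has the same
inputs and outputs as the true system. Without this hypothesis, both implications
of the criterion are false. We therefore also prove a corrected criterion that
does not need it, in which a single rank test replaces two of the three original
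conditions.
\end{abstract}

\section{Introduction}

Adaptive methods such as funnel control need little more from a plant than a known
relative degree and stable zero dynamics~\cite{BIR}. It is therefore useful to
certify these properties from measurements. In the informativity framework of van
Waarde et al.~\cite{vW}, a data set certifies a property if every admissible system
that could have produced it has the property. Schaa and Berger~\cite{SB} obtained two
main characterizations of this kind. One concerns the relative degree of single-input
single-output (SISO) systems~\cite[Thm.~14]{SB}, and the other the zero dynamics of
square systems~\cite[Thm.~25]{SB}. Both proofs construct trajectories of the most
powerful unfalsified model (MPUM), a notion due to Willems~\cite{W2}. The second also
uses the Byrnes--Isidori form, unique continuation in the zero dynamics, and an
entrywise study of decoupling matrices through induced SISO systems.

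We work instead with the difference equations that the data satisfy. For SISO systems
with known lag, the relative degree criterion then becomes Gaussian elimination
(Theorem~\ref{thm:rd}). For square systems with known lag and McMillan degree, the zero
dynamics criterion follows from one operation, the exchange of an equation of a model
for another equation satisfied by the data (Theorem~\ref{thm:zd}). Here we assume that
the MPUM has a state space representation with the given inputs and outputs. This
hypothesis is used in the proof of~\cite[Thm.~25]{SB}, but is absent from its statement.
We do not prove that statement as printed, because it is false:
Examples~\ref{ex:1} and~\ref{ex:2}, with three samples each, refute its two implications.
The same exchange operation yields a corrected criterion with no hypothesis on the MPUM
(Theorem~\ref{thm:rank} and Corollary~\ref{cor:all}). No result of~\cite{SB} is used in
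our proofs.

Our tools are row reduced kernel representations~\cite{K,W1} and the Steinitz exchange
argument. The idea of spending an unused state on an unstable mode is taken
from~\cite{SB}. Perturbing a model along an annihilator of the data is standard in the
informativity literature, and Lemma~\ref{lem:det} is modeled on the scaling argument
for stabilization in~\cite{vW}. Our rank test is in the spirit of the data-driven Hautus
tests of~\cite{vW} and of the tests for strong detectability in~\cite{ET}. It uses
frequency-dependent variants of the rank increments from which Camlibel and
Rapisarda~\cite{CR} compute the least state dimension compatible with the data.
Invariant zeros are computed from sufficiently rich data in~\cite{CP}, and their
stability is characterized under persistency of excitation in~\cite{BSLS}. We know of no
earlier proof of the two criteria other than those in~\cite{SB}.

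Section~\ref{sec:pre} fixes the setting and proves two short lemmas.
Section~\ref{sec:rd} treats the relative degree, and Section~\ref{sec:zd} treats the zero
dynamics and gives the examples. Section~\ref{sec:con} summarizes the results.

\medskip\noindent\textbf{Notation.}
Signals are defined on $\N_0=\{0,1,\dots\}$, and $(\sigma w)(t)=w(t+1)$.
For a sequence $f(0),\dots,f(T-1)$, the Hankel matrix $\Hc_{k+1}(f)$ has the columns
$\col(f(t),\dots,f(t+k))$ for $0\le t<T-k$, where $\col$ denotes vertical stacking.

\section{Preliminaries: Systems and data}\label{sec:pre}

\subsection{Behaviors and kernel representations}

By a \emph{system} we mean the set $\Sc$ of all $w=(u,y):\N_0\to\R^m\times\R^m$ that satisfy
\begin{equation}\label{eq:iso}
\sigma x=Ax+Bu,\qquad y=Cx+Du
\end{equation}
for some state sequence $x$, where $A,B,C,D$ are fixed real matrices. The representations
of least state dimension are the observable ones. Their state dimension is the
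\emph{McMillan degree} $n(\Sc)$, and their observability index is the \emph{lag} $l(\Sc)$.
Thus the space $\Sc^0=\{(u,y)\in\Sc:u=0\}$ of zero input responses has dimension $n(\Sc)$,
and its elements are determined by their first $l(\Sc)$ samples. Every input occurs in
every system. Subtracting trajectories with equal inputs therefore shows that, for two systems,
\begin{equation}\label{eq:sub}
\Sc^0\subseteq\tilde\Sc\subseteq\Sc\quad\Longrightarrow\quad\tilde\Sc=\Sc .
\end{equation}
In particular, $\tilde\Sc\subsetneq\Sc$ implies $n(\tilde\Sc)<n(\Sc)$.

Let $G(s)=C(sI-A)^{-1}B+D$. The system has \emph{vector relative degree}
$(r_1,\dots,r_m)\in\N_0^m$ if $\diag(s^{r_1},\dots,s^{r_m})G(s)$ has an invertible limit as
$s\to\infty$, and we then write $r_s(\Sc)=\sum_ir_i$. If $m=1$ and $G=0$, the relative
degree is $\infty$. A set of trajectories has \emph{stable zero dynamics} if $u(t)\to0$ for
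each of its elements of the form $(u,0)$. For a system, the state of a minimal
representation then tends to zero as well, by observability, so this agrees with~\cite{SB}.

\begin{definition}
A \emph{row of order $k$} is a pair $\rho=(p,q)$ of vectors in $\R[s]^{1\times m}$ of degree
at most $k$. It stands for the equation $p(\sigma)y=q(\sigma)u$. Its \emph{leading coefficient}
is the coefficient of $s^k$ in $p$, which may be zero. A \emph{reduced representation}
consists of rows $\rho_1,\dots,\rho_m$ of orders $l_1,\dots,l_m$ whose leading coefficients
$L_1,\dots,L_m$ form a basis of $\R^{1\times m}$. We write it as $P(\sigma)y=Q(\sigma)u$.
\end{definition}

The following facts are classical, see~\cite[Ch.~6]{K} and~\cite{W1}. We recall the
argument for convenience.

\begin{proposition}\label{prop:ker}
The systems are exactly the solution sets of reduced representations. If $\Sc$ is given by
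a reduced representation, then $n(\Sc)=\sum_il_i=\deg\det P$, $l(\Sc)=\max_il_i$ and
$G=P^{-1}Q$. The zero dynamics of $\Sc$ are stable if, and only if, $\det Q(\lambda)\ne0$ for
all $\lambda\in\C$ with $|\lambda|\ge1$.
\end{proposition}

\begin{proof}
Write the $i$th equation as $\sum_{j=0}^{l_i}R_{ij}\sigma^jw=0$. It has the observer form
\[
R_{il_i}w=x_{i1},\qquad \sigma x_{ij}=x_{i,j+1}-R_{i,l_i-j}w\quad(1\le j\le l_i),
\qquad x_{i,l_i+1}=0 .
\]
Solving the $m$ equations on the left for $y$ gives an observable
representation~\eqref{eq:iso} with $\sum_il_i$ states, observability index $\max_il_i$ and
transfer matrix $P^{-1}Q$. Conversely, given an observable representation of $\Sc$, order the
rows $C_iA^k$ first by $k$ and then by $i$. Let $l_i$ be the least $k$ for which $C_iA^k$
depends on its predecessors, so that $\sum_il_i=n(\Sc)$. These $m$ dependencies give a reduced
representation satisfied by $\Sc$. Its solution set has the same McMillan degree as $\Sc$, and
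so equals $\Sc$. The last claim follows by applying the Smith form to $Q(\sigma)u=0$.
\end{proof}

\subsection{Data informativity}

From now on, $\Bc$ is the true system, $l=l(\Bc)$ and $n=n(\Bc)$. The data $\Dc=(u_d,y_d)$ are
the first $T\ge l+1$ samples of a trajectory of $\Bc$. Knowledge of $l$ and $n$ may be used as
exact values or, as in the proofs of~\cite{SB}, as upper bounds. We cover both readings by
allowing any model class $\Sigma$ with
\begin{equation}\label{eq:class}
\{\Sc:l(\Sc)=l,\ n(\Sc)=n\}\subseteq\Sigma\subseteq\{\Sc:l(\Sc)\le l,\ n(\Sc)\le n\}.
\end{equation}
Some restriction is needed. Otherwise the system $\sigma^Ty=0$ would be compatible with all
data, and no data could certify a finite relative degree or stable zero dynamics.

\begin{definition}
A set of trajectories \emph{explains} $\Dc$ if one of its elements begins with $\Dc$. Let
$\Sigma_\Dc$ be the set of systems in $\Sigma$ that explain $\Dc$. The data are
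\emph{informative} for a property if all systems in $\Sigma_\Dc$ have it. As in~\cite{SB}, the
\emph{MPUM} is $\Mc=\bigcap_{\Sc\in\Sigma_\Dc}\Sc$.
\end{definition}

We call a row of order $k\le l$ a \emph{law} if the data satisfy its equation at the times
$0\le t<T-k$. The laws of order $k$ form a vector space, and multiplication by a polynomial of
degree $j\le l-k$ turns them into laws of order $k+j$. A reduced representation with orders at
most $l$ explains $\Dc$ if, and only if, its rows are laws. Indeed, if they are, we may extend
$u_d$ arbitrarily and solve the $m$ equations successively for $y(T),y(T+1),\dots$

\begin{lemma}[Exchange]\label{lem:ex}
Let $\rho_1,\dots,\rho_m$ be a reduced representation of a system in $\Sigma_\Dc$. Let $\rho$
be a law of order $k$ whose leading coefficient has a nonzero $i$th coordinate in the basis
$L_1,\dots,L_m$.
\begin{enumerate}
\item[(i)] If $k=l_i$, then replacing $\rho_i$ by $\rho$ gives a reduced representation of a
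system in $\Sigma_\Dc$.
\item[(ii)] If $k<l_i$, then some system in $\Sigma_\Dc$ has unstable zero dynamics.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the leading coefficients still form a basis, the orders are unchanged, and all rows
are laws. For (ii), apply (i) to $(s-1)^{l_i-k}\rho$. The new matrix $Q(1)$ has a zero row.
\end{proof}

A \emph{window} of a signal is a block of $l+1$ consecutive samples. Let $W$ be the span of the
windows of $\Dc$. Its annihilator is the space of laws of order $l$.

\begin{lemma}\label{lem:mpum}
A signal belongs to $\Mc$ if, and only if, all its windows belong to $W$.
\end{lemma}

\begin{proof}
A signal with all windows in $W$ satisfies every law, and so lies in every system of
$\Sigma_\Dc$. Conversely, let $w\in\Mc$ and let $\rho$ be a law of order $l$. A reduced
representation of $\Bc$ has a row $\rho_i$ of order $l$. By Lemma~\ref{lem:ex}(i), we may
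replace it by $\rho_i+\varepsilon\rho$ for small $\varepsilon\ne0$. Hence $w$ satisfies both
$\rho_i$ and $\rho_i+\varepsilon\rho$, and therefore $\rho$.
\end{proof}

\section{Relative degree of SISO systems}\label{sec:rd}

Let $m=1$. Lag and McMillan degree then coincide, so~\eqref{eq:class} only requires knowledge
of the lag. Denote the rows of $\Hc_{l+1}(u_d)$ and $\Hc_{l+1}(y_d)$ by $U_0,\dots,U_l$ and
$Y_0,\dots,Y_l$, and put
\[
M_i=\spn\{U_0,\dots,U_{i-1},Y_0,\dots,Y_{l-1}\}.
\]
The following procedure is~\cite[Alg.~1]{SB}, with indices lowered by one.

\begin{algo}\label{alg}
For $i=l,l-1,\dots,0$: if $U_i\in M_i$, return $-1$; otherwise, if $Y_l\notin M_i$, return $l-i$.
If the loop ends without a result, return $-1$.
\end{algo}

\begin{theorem}[{\cite[Thm.~14]{SB}}]\label{thm:rd}
Let $m=1$. The data are informative for relative degree $r\in\N_0$ if, and only if,
Algorithm~\ref{alg} returns $r$, and then $\Bc$ has relative degree $r$. They are informative for
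no $r\in\N_0$ if, and only if, it returns $-1$.
\end{theorem}

\begin{proof}
The explaining systems of lag $l$, among them $\Bc$, correspond to the solutions $(a,b)$ of
\[
Y_l=\sum_{j<l}a_jY_j+\sum_{j\le l}b_jU_j .
\]
An explaining system of smaller lag has the same transfer function as one of these, as we see by
multiplying its row by a power of $s$. So the relative degrees that occur in $\Sigma_\Dc$ are the
numbers $l-\max\{j:b_j\ne0\}$, read as $\infty$ if $b=0$.

Suppose that the loop reaches $i$ and that every solution has $b_j=0$ for $j>i$. This holds for
$i=l$. Every solution then satisfies $Y_l-b_iU_i\in M_i$, and there are three cases.
\begin{itemize}
\item If $U_i\in M_i$, adding multiples of this dependence to a solution gives $b_i$ any value.
Both $l-i$ and a larger relative degree occur, and the output $-1$ is correct.
\item If $U_i\notin M_i$ and $Y_l\notin M_i$, every solution has $b_i\ne0$, and the output $l-i$ is
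correct.
\item If $U_i\notin M_i$ and $Y_l\in M_i$, every solution has $b_i=0$, and the loop continues.
\end{itemize}
If the loop ends without a result, every solution has $b=0$, and $-1$ is again correct.
\end{proof}

\section{Zero dynamics of square systems}\label{sec:zd}

\subsection{Stability of zero dynamics using the MPUM}

The proof of~\cite[Thm.~25]{SB} equips the MPUM with a minimal representation~\eqref{eq:iso} and
an $m\times m$ decoupling matrix. It thus uses the hypothesis
\begin{equation}\label{eq:H}
\text{$\Mc$ is a system, that is, it has a representation~\eqref{eq:iso} with input $u$ and output $y$.}
\tag{H}
\end{equation}
This is our only addition to the statement. The assumptions $n>0$ and $T\ge2l+1$ made
in~\cite{SB} are not needed.

\begin{theorem}[{\cite[Thm.~25]{SB}} under (H)]\label{thm:zd}
Let $\Bc$ have a vector relative degree and assume~\eqref{eq:H}. Then $\Dc$ is informative both
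for the existence of a vector relative degree and for the stability of the zero dynamics if, and
only if,
\begin{enumerate}
\item[(a)] $n=\dim\bigl(\Hc_{l+1}(y_d)\ker\Hc_{l+1}(u_d)\bigr)$,
\item[(b)] $\Dc$ is informative for the vector relative degree sum $r_s(\Bc)$, and
\item[(c)] $\Mc$ has stable zero dynamics.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that each side of the equivalence forces $\Sigma_\Dc=\{\Mc\}$.

\textbf{Step 1:} \emph{Condition} (a) \emph{holds if, and only if, $\Sigma_\Dc=\{\Mc\}$.}
Condition (a) says that $W^0=\{(u,y)\in W:u=0\}$ has dimension $n$. For $\Sc\in\Sigma_\Dc$, the
windows of the elements of $\Sc^0$ form a space that contains $W^0$ and has dimension
$n(\Sc)\le n$. By Lemma~\ref{lem:mpum}, this space equals $W^0$ exactly when $\Sc^0\subseteq\Mc$,
which by~\eqref{eq:sub} means $\Sc=\Mc$. So (a) implies $\Sc=\Mc$ for all $\Sc\in\Sigma_\Dc$, and
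$\Bc=\Mc$ implies (a).

\textbf{Step 2:} \emph{$\Mc$ explains $\Dc$.}
Extend $\Dc$ to $w\in\Bc$ and choose $w'\in\Mc$ with the same input. Then $z=w-w'$ lies in $\Bc^0$,
and its first $T-l$ windows lie in $W$. Since every input occurs in $\Mc$,
Lemma~\ref{lem:mpum} gives $T-l\ge\dim W\ge m(l+1)>n$. By the Cayley--Hamilton theorem for $\sigma$
on $\Bc^0$, every window of $z$ is a linear combination of the first $n$. Hence $z\in\Mc$, and so
$w\in\Mc$.

\textbf{Step 3:} \emph{Informativity for stability implies $\Sigma_\Dc=\{\Mc\}$.}
Suppose that $\Sc\in\Sigma_\Dc$ and $\Sc\ne\Mc$, so that $n(\Mc)<n(\Sc)$. Take reduced
representations $(\rho_i)$ of $\Sc$ and $(\tilde\rho_i)$ of $\Mc$. The matrix that expresses the
leading coefficients $\tilde L_i$ in the basis $L_1,\dots,L_m$ is invertible. Some term in the
Leibniz expansion of its determinant is therefore nonzero, and we may number the $\tilde\rho_i$ so
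that its diagonal has no zero entry. As $\sum_i\tilde l_i<\sum_il_i$, we have $\tilde l_i<l_i$ for
some $i$. By Step~2, $\tilde\rho_i$ is a law, and Lemma~\ref{lem:ex}(ii) gives a system in
$\Sigma_\Dc$ with unstable zero dynamics.

By Steps~1 and~3, we may assume $\Sigma_\Dc=\{\Mc\}=\{\Bc\}$. Then (a), (b) and informativity for the
existence of a vector relative degree all hold, and both sides reduce to (c).
\end{proof}

\subsection{Stability of zero dynamics without a hypothesis on the MPUM}

The last proof shows that, under~\eqref{eq:H}, only data that identify $\Bc$ can certify stable zero
dynamics. We now drop~\eqref{eq:H}. A \emph{complex law} is a row with complex coefficients whose
real and imaginary parts are laws.

\begin{lemma}\label{lem:det}
Let $\Dc$ be informative for the stability of the zero dynamics, and let $P(\sigma)y=Q(\sigma)u$ be
a reduced representation of a system in $\Sigma_\Dc$. Let $\rho=(p,q)$ be a complex law of order
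$l_i$ with leading coefficient $\sum_jc_jL_j$. Then replacing the $i$th row of $Q$ by $q$ gives a
matrix with determinant $c_i\det Q$.
\end{lemma}

\begin{proof}
Call the new determinant $g$. Both $g$ and $c_i$ are linear in $\rho$. After subtracting $c_i\rho_i$
and separating real and imaginary parts, we may assume that $\rho$ is real and $c_i=0$. For every
$t\in\R$, Lemma~\ref{lem:ex}(i) then allows us to replace $\rho_i$ by $\rho_i+t\rho$. Hence
$\det Q(\mu)+t\,g(\mu)\ne0$ for all $t\in\R$ and all real $\mu\ge1$. So $g$ vanishes on $[1,\infty)$,
and $g=0$.
\end{proof}

For $0\le k\le l$, let $U_0,\dots,U_k$ and $Y_0,\dots,Y_k$ now denote the block rows of
$\Hc_{k+1}(u_d)$ and $\Hc_{k+1}(y_d)$, each of size $m\times(T-k)$. For $\lambda\in\C$ put
\begin{align*}
Z_k(\lambda)&=\col(U_1-\lambda U_0,\dots,U_k-\lambda U_{k-1},\,Y_0,\dots,Y_{k-1}),\\
\delta_k(\lambda)&=\dim_\C\bigl(Y_k\ker Z_k(\lambda)\bigr).
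\end{align*}
The matrix $Z_0(\lambda)$ has no rows, so $\delta_0(\lambda)$ is the rank of $\Hc_1(y_d)$.

\begin{theorem}\label{thm:rank}
For a model class as in~\eqref{eq:class}, the data $\Dc$ are informative for the stability of the
zero dynamics if, and only if,
\begin{equation}\label{eq:rank}
\sum_{k=0}^{l}\delta_k(\lambda)=n+m\qquad\text{for all $\lambda\in\C$ with $|\lambda|\ge1$.}
\end{equation}
\end{theorem}

\begin{proof}
Fix $\lambda$ with $|\lambda|\ge1$.

\textbf{Step 1:} \emph{Sufficiency.}
Let $\Sc\in\Sigma_\Dc$, and let $E_k$ be the space of complex trajectories of $\Sc$ with
$\sigma u=\lambda u$ and $y(0)=\dots=y(k-1)=0$. These are determined by $x(0)$ and $u(0)$, so
$\dim E_0\le n+m$. For $g\in\ker Z_k(\lambda)$, the samples $(U_jg,Y_jg)$, $0\le j\le k$, begin a
complex trajectory of $\Sc$. Continuing its input by $\sigma u=\lambda u$ gives an element of $E_k$
with $y(k)=Y_kg$. The map $(u,y)\mapsto y(k)$ on $E_k$ thus has rank at least $\delta_k(\lambda)$,
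and its kernel is $E_{k+1}$. Therefore
\begin{equation}\label{eq:count}
\dim E_{l+1}+\sum_{k=0}^l\delta_k(\lambda)\le n+m .
\end{equation}
Under~\eqref{eq:rank} we obtain $E_{l+1}=\{0\}$. If $Q(\lambda)v=0$ in a reduced representation of
$\Sc$, then $t\mapsto(\lambda^tv,0)$ lies in $E_{l+1}$, so $v=0$. Hence $\det Q(\lambda)\ne0$.

\textbf{Step 2:} \emph{Necessity.}
Take a reduced representation of $\Bc$. Since $\sum_{k=0}^l\#\{i:l_i\ge k\}=n+m$, it suffices
by~\eqref{eq:count} to show that $\delta_k(\lambda)\ge\#\{i:l_i\ge k\}$ for each $k$. If this fails,
some nonzero complex combination $c=\sum_{l_i\ge k}c_iL_i$ annihilates $Y_k\ker Z_k(\lambda)$. Then
$cY_k$ lies in the row space of $Z_k(\lambda)$, that is,
\[
cY_k-\sum_{j<k}\alpha_jY_j=\sum_{j<k}\beta_j(U_{j+1}-\lambda U_j)
\]
for some $\alpha_j,\beta_j\in\C^{1\times m}$. This is a complex law $(p,q)$ of order $k$ with leading
coefficient $c$ and $q(\lambda)=0$. Choose $i$ with $c_i\ne0$. Lemma~\ref{lem:det}, applied to
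$s^{l_i-k}(p,q)$, gives $c_i\det Q(\lambda)=0$. This contradicts the stability of the zero dynamics
of $\Bc$.
\end{proof}

The corrected form of~\cite[Thm.~25]{SB} keeps condition (b) and replaces (a) and (c) by the rank test.

\begin{corollary}\label{cor:all}
If~\eqref{eq:rank} holds, then all systems in $\Sigma_\Dc$ have McMillan degree $n$ and, up to a nonzero
constant factor, the same polynomial $\det Q$. If $\Bc$ has a vector relative degree, then $\Dc$ is
informative both for the existence of a vector relative degree and for the stability of the zero
dynamics if, and only if, \textup{(b)} and~\eqref{eq:rank} hold.
\end{corollary}

\begin{proof}
Assume~\eqref{eq:rank}, and take reduced representations of two systems in $\Sigma_\Dc$. Among the rows
that belong to only one of them, choose a row $\rho$ of least order, say from the second. Its leading
coefficient is independent of those of the common rows. It therefore has a nonzero coordinate at some
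row $\rho_i$ of the first representation that is not common. The order of $\rho$ is at most $l_i$, and
by Theorem~\ref{thm:rank} and Lemma~\ref{lem:ex}(ii) it equals $l_i$. Replace $\rho_i$ by $\rho$. By
Lemmas~\ref{lem:ex}(i) and~\ref{lem:det}, we stay in $\Sigma_\Dc$, keep the McMillan degree, and multiply
$\det Q$ by a nonzero constant. We also gain a common row, so the representations agree after at most
$m$ steps. This proves the first claim.

For a system $\Sc$ with a vector relative degree, taking determinants in $\diag(s^{r_i})P^{-1}Q$ gives
$r_s(\Sc)=n(\Sc)-\deg\det Q$. So the first claim shows that (b) is necessary, and the rest is
Theorem~\ref{thm:rank}.
\end{proof}

\begin{remark}
Each $\delta_k(\lambda)$ is the difference of the ranks of two matrix pencils, and so is constant outside a
finite set. Hence~\eqref{eq:rank} need only be checked at the points of these finite sets with
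$|\lambda|\ge1$, and at one point outside them. For $n=l=0$ it says that $\Hc_1(y_d)$ has rank $m$, which
is~\cite[Prop.~17]{SB}.
\end{remark}

\subsection{Examples}

The first two examples show that both implications of Theorem~\ref{thm:zd} fail without~\eqref{eq:H}.
In both, $m=n=l=1$ and $T=3=2l+1$, so all stated assumptions of~\cite[Thm.~25]{SB} hold. No system of lag
zero explains the data, so the choice of $\Sigma$ in~\eqref{eq:class} is immaterial. In each example, all
explaining systems have the same relative degree, so it does not help to include $r_s(\Bc)$ in the
definition of $\Sigma$.

\begin{example}[Condition (a) is not necessary]\label{ex:1}
Let $u_d=(0,1,0)$ and $y_d=(0,0,1)$. Then $\Sigma_\Dc$ consists of the systems
\[
y(t+1)=a\,y(t)+u(t),\qquad a\in\R .
\]
All have relative degree one, and $y=0$ forces $u=0$. The data are thus informative for both properties.
But $\Hc_2(u_d)$ is invertible, so the dimension in (a) is $0\ne n$. Here $\Mc=\{0\}$ and $\dim W=2$. Hence
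the windows of $\Mc$ need not fill $W$, contrary to~\cite[Lem.~7]{SB}; the valid statement is
Lemma~\ref{lem:mpum}.
\end{example}

\begin{example}[Conditions (a)--(c) are not sufficient]\label{ex:2}
Let $u_d=(0,0,1)$ and $y_d=(1,0,1)$. Then $\Sigma_\Dc$ consists of the systems
\[
y(t+1)=u(t+1)+b\,u(t),\qquad b\in\R .
\]
The kernel of $\Hc_2(u_d)$ is spanned by $(1,0)^\top$, which $\Hc_2(y_d)$ maps to itself, so (a) holds. All
these systems have relative degree zero, so (b) holds. Every trajectory of $\Mc$ has $u=0$, so (c) holds.
Yet for $b=-2$ the input $u(t)=2^t$ is compatible with $y=0$.
\end{example}

In these two examples, $\Mc$ does not explain the data. Assuming that it does is not enough to
replace~\eqref{eq:H}.

\begin{example}
Let $\Bc$ be given by $y_1=u_1$ and $\sigma y_2=\sigma u_2$, so that $m=2$ and $n=l=1$. Take
\[
u_{d,1}=y_{d,1}=(0,0,0,1,0),\qquad u_{d,2}=(1,0,1,0,0),\qquad y_{d,2}=(0,0,1,0,0).
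\]
By Lemma~\ref{lem:mpum}, the extension of $\Dc$ by zero lies in $\Mc$. We have $\delta_0(\lambda)=2$. The
kernel of $Z_1(\lambda)$ is spanned by $(1,\lambda,0,0)^\top$, which $Y_1$ maps to $(0,\lambda)^\top$.
Hence~\eqref{eq:rank} holds. By Corollary~\ref{cor:all}, every system in $\Sigma_\Dc$ has
$\deg\det Q=1=\deg\det P$. Its matrix $D$ is therefore invertible, and its vector relative degree is $(0,0)$.
The data are thus informative for both properties, but (a) fails because $\Hc_2(u_d)$ is invertible.
\end{example}

\section{Conclusion}\label{sec:con}

For noise-free data, the relative degree criterion of Schaa and Berger for SISO systems with known lag
follows from elimination in one linear equation. Their zero dynamics criterion for square systems with
known lag and McMillan degree follows from a row exchange when the MPUM satisfies~\eqref{eq:H}, and can
fail in either direction otherwise. Replacing conditions (a) and (c) by the rank test~\eqref{eq:rank}
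removes the need for~\eqref{eq:H}. We have not treated noisy data, a data-based test for condition (b)
when $m>1$, or the continuous-time results of~\cite{SB}.

\begin{thebibliography}{10}

\bibitem{BIR}
T.~Berger, A.~Ilchmann, and E.~P. Ryan.
Funnel control -- a survey.
\emph{Annual Reviews in Control}, 60:101024, 2025.

\bibitem{BSLS}
E.~Breukelman, T.~Shinohara, J.~Lee, and H.~Sandberg.
Data-driven unknown input reconstruction for MIMO systems with convergence guarantees.
arXiv:2604.08018, 2026.

\bibitem{CR}
M.~K. Camlibel and P.~Rapisarda.
Beyond the fundamental lemma: from finite time series to linear system.
arXiv:2405.18962, 2024.

\bibitem{CP}
F.~Celi and F.~Pasqualetti.
Data-driven meets geometric control: zero dynamics, subspace stabilization, and malicious attacks.
arXiv:2201.03656, 2022.

\bibitem{ET}
J.~Eising and H.~L. Trentelman.
Informativity of noisy data for structural properties of linear systems.
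arXiv:2010.15564, 2020.

\bibitem{K}
T.~Kailath.
\emph{Linear Systems}.
Prentice-Hall, Englewood Cliffs, NJ, 1980.

\bibitem{SB}
J.~Schaa and T.~Berger.
Data-based analysis of relative degree and zero dynamics in linear systems.
arXiv:2601.05395, 2026.

\bibitem{vW}
H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel.
Data informativity: a new perspective on data-driven analysis and control.
\emph{IEEE Transactions on Automatic Control}, 65(11):4753--4768, 2020.

\bibitem{W1}
J.~C. Willems.
From time series to linear system---Part I. Finite dimensional linear time invariant systems.
\emph{Automatica}, 22(5):561--580, 1986.

\bibitem{W2}
J.~C. Willems.
From time series to linear system---Part II. Exact modelling.
\emph{Automatica}, 22(6):675--694, 1986.

\end{thebibliography}

\end{document}
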